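# On the Limits of Discount Annealing in Policy Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradient methods usually discount future rewards, which biases their updates. Nota (2022) proved that the guarantees of gradient ascent on the undiscounted objective survive if the discount factors $\gamma_i$ and step sizes $\alpha_i$ satisfy $1-\gamma_i=O(\alpha_i)$. We determine exactly which schedules preserve these guarantees. When $\gamma_i$ increases to one, the condition is $\sum_i\alpha_i(1-\gamma_i)^2<\infty$. For every slower schedule, some smooth policy on one fixed two-step problem alternates forever between nearly the best and nearly the worst return. We then ask whether it helps to assume bounded iterates. For policies with $k\ge2$ continuous derivatives and $d$ parameters, the condition remains necessary for bounded runs if and only if $d\ge k+2$.

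## 1 Introduction

*Policy gradient methods* improve a parameterized policy by ascending an estimate of the gradient of its expected return (Sutton et al., 2000). To control variance, implementations discount the rewards that follow an action, while weighting all visited states equally. The resulting direction, the *discounted approximation*, is biased (Thomas, 2014) and is generally not a gradient field (Nota and Thomas, 2020). With a fixed discount factor and a general parameterization, the available guarantees are approximate (Tadić and Doucet, 2017; Wang et al., 2025).

Nota (2022) showed that the bias is harmless if $1-\gamma_i$ decays as fast as the step size. Raising $\gamma_i$ gives up the variance reduction that motivated discounting, so one would like to raise it more slowly. Descent arguments for biased gradients allow $\sum_i\alpha_i(1-\gamma_i)^2<\infty$. Dynamical systems arguments need no rate at all, provided that the iterates are bounded and the objective has as many derivatives as parameters. Neither argument says whether a rate is ever necessary.

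We answer this question for every schedule. We give a necessary and sufficient condition for Nota's conclusions, which for increasing discount factors is $\sum_i\alpha_i(1-\gamma_i)^2<\infty$. Our main result concerns bounded runs. Whenever this sum diverges, however slowly, we construct a $C^k$ policy with $k+2$ parameters whose iterates stay bounded while the return oscillates across almost its entire range. One further parameter produces a limit point that is not stationary. The number $k+2$ is optimal: with fewer parameters, some schedules with a divergent sum make every bounded run converge.

## 2 Background

### 2.1 Notation

We consider finite *Markov decision processes* (MDPs) with bounded rewards, whose episodes last at most $H$ steps. The state, action and reward at step $t$ are $S_t$, $A_t$ and $R_t$. A policy $\pi_\theta$, $\theta\in\mathbb R^d$, has *objective* $J(\theta)=\mathbb E\big[\sum_{t<H}R_t\big]$. For $k\ge2$, the policy is *$k$-smooth* if its log-probabilities are $C^k$, with bounded derivatives of orders $1,\dots,k$. Then $J$ and its first $k$ derivatives are bounded. In particular, 2-smoothness gives the bounded score and Lipschitz gradient used by Nota (2022).

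A *schedule* consists of discount factors $\gamma_i\in[0,1]$ and step sizes $\alpha_i>0$ with $\alpha_i\to0$ and $\sum_i\alpha_i=\infty$. It is *annealing* if $\gamma_i$ is nondecreasing and tends to one. We write

$$\epsilon_i=1-\gamma_i,\qquad \tau_i=\sum_{j<i}\alpha_j,\qquad E_n=\sum_{i:\;n\le\tau_i<n+1}\alpha_i\epsilon_i .$$

We call $\tau_i$ the *time* of iteration $i$, and the indices in the last sum the $n$th *window*. Set $\epsilon(\tau)=\epsilon_i$ for $\tau_i\le\tau<\tau_{i+1}$. An annealing schedule has $\epsilon(n+1)/2\le E_n\le2\epsilon(n)$ for large $n$, and therefore

$$\sum_nE_n^2<\infty\iff\sum_i\alpha_i\epsilon_i^2=\int_0^\infty\epsilon(\tau)^2\,d\tau<\infty. \tag{1}$$

### 2.2 Discounted Policy Gradient Methods

The discounted approximation is

$$\hat\nabla(\theta,\gamma)=\mathbb E\Big[\sum_{t\le u<H}\gamma^{u-t}R_u\nabla\ln\pi_\theta(A_t|S_t)\Big].$$

It equals $\nabla J(\theta)$ at $\gamma=1$. Hence $\hat\nabla(\theta,\gamma)=\nabla J(\theta)+(1-\gamma)b_\gamma(\theta)$, where

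$$b_\gamma(\theta)=-\mathbb E\Big[\sum_{t<u<H}(1+\gamma+\dots+\gamma^{u-t-1})R_u\nabla\ln\pi_\theta(A_t|S_t)\Big]. \tag{2}$$

For a 2-smooth policy, $b_\gamma$ is bounded and Lipschitz, uniformly in $\gamma$.

A *run* is a sequence $\theta_{i+1}=\theta_i+\alpha_i\hat\nabla(\theta_i,\gamma_i)$. We say that it *converges* if $J(\theta_i)$ has a limit and $\nabla J(\theta_i)\to0$. Its limit points are then stationary. Using a theorem of Bertsekas and Tsitsiklis (2000), Nota (2022) proved that every run converges if $\sum_i\alpha_i^2<\infty$ and $\alpha_i\ge c\,\epsilon_i$ for some $c>0$.

### 2.3 Gradient Methods with Vanishing Errors

Weaker sufficient conditions follow from general work on biased gradients, such as that of Karandikar and Vidyasagar (2023). In particular, the sufficiency of $\sum_i\alpha_i\epsilon_i^2<\infty$ is a routine consequence of the descent inequality used by Ajalloeian and Stich (2020), and we do not claim it as new. If $d\le k$, Sard's theorem and the theory of chain recurrence show that every bounded run converges whenever $\gamma_i\to1$ (Benaïm, 1999; Tadić and Doucet, 2017).

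When $d>k$, a $C^k$ function can vary along an arc of critical points (Whitney, 1935). Gradient flows can accordingly have chain recurrent points that are not stationary (Hurley, 1995). Related nonsmooth examples were given by Daniilidis and Drusvyatskiy (2019) and Ríos-Zertuche (2020). We use Whitney's construction in Lemma 4. It does not settle our question by itself, because chain recurrence allows errors with freely chosen directions and no prescribed rate. Our error must be $\epsilon_ib_{\gamma_i}(\theta_i)$, with $\epsilon_i$ given in advance.

For the low-dimensional result we need a sharp form of Sard's theorem.

**Theorem 1** (Bates, 1993). *Let $k\ge2$. If $f:\mathbb R^k\to\mathbb R$ is $C^{k-1}$ and its derivatives of order $k-1$ are Lipschitz, then the critical values of $f$ have Lebesgue measure zero.*

## 3 Bias in a Two-Step MDP

All of our examples use the following deterministic MDP, $\mathcal M$. The initial state has four actions. Two end the episode, with rewards $+1$ and $-1$. The other two give no reward and lead to states $s_1$ and $s_2$. Each of these states has two actions, which end the episode with rewards $+1$ and $-1$. (They can be duplicated if a common action set is wanted.) The best return is $1$ and the worst is $-1$.

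For $\omega<1$, a run *$\omega$-oscillates* if $\liminf J(\theta_i)\le-\omega$ and $\limsup J(\theta_i)\ge\omega$. Fix $\Omega$ with $\max(\omega,1/2)<\Omega<1$, and put $\eta=(1-\Omega)/20$. We first show that the objective and the bias can be prescribed independently.

**Lemma 1.** *Let $f,x,y:\mathbb R^d\to\mathbb R$ be $C^k$ with bounded derivatives, with $|x|,|y|\le1$ and $|f|\le1-10\eta$. Then $\mathcal M$ has a $k$-smooth policy such that $J=f$ and, for all $\gamma$,*

$$b_\gamma=b:=\tfrac\eta2\,(x\nabla y-y\nabla x). \tag{3}$$

*Proof.* Move to $s_1$ and $s_2$ with probabilities $p_1=\eta(2+x)$ and $p_2=\eta(2+y)$. In these states, randomize so that the mean rewards are $y/2$ and $-x/2$. Take the immediate rewards $\pm1$ with probabilities

$$\tfrac12\big[1-p_1-p_2\pm\big(f-\eta(y-x)\big)\big].$$

Every probability is at least $\eta$, so the policy is $k$-smooth. The second step contributes $\eta(y-x)$ to the return, so $J=f$. By (2), $b_\gamma=-\frac y2\nabla p_1+\frac x2\nabla p_2$. ∎

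A real sequence $y_i$ *sweeps* if there are index intervals $[i_n,i_n']$ with $i_n\to\infty$, $y_{i_n}\to-\Omega$ and $y_{i_n'}\to\Omega$, such that $y_j\ge y_i-1/2$ whenever $i_n\le i\le j\le i_n'$.

Fix a schedule, and let $f$ and $b$ be as in Lemma 1, with $\sup|f|<1-10\eta$. We call $(f,b)$ a *$C^k$ oscillator* if there are a nonempty open set $U$ and an index $i_0$, with $\alpha_i\le1$ for $i\ge i_0$, having the following property. For every $\theta_{i_0}\in U$ and all multipliers $q_i\in[1/2,1]$, the recursion

$$\theta_{i+1}=\theta_i+\alpha_i\big(q_i\nabla f(\theta_i)+\epsilon_ib(\theta_i)\big) \tag{4}$$

makes $f(\theta_i)$ sweep. The oscillator is *bounded* if all these sequences are bounded. The multipliers leave room to attach one more parameter.

**Lemma 2.** *Given a $C^k$ oscillator on $\mathbb R^d$, there is a $k$-smooth policy on $\mathcal M$ with $d$ parameters whose runs $\omega$-oscillate from a nonempty open set of initial points. With $d+1$ parameters, we can also ensure that $\nabla J(\theta_i)\not\to0$. If the oscillator is bounded, so are these runs.*

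*Proof.* Each update map is the identity plus a bounded continuous map, so it is onto by Brouwer's theorem. A nonempty open set at iteration $i_0$ therefore pulls back to a nonempty open set at iteration $0$. The first claim now follows from Lemma 1, with $q_i=1$.

For the second claim, take a smooth compactly supported $\chi$ equal to one on $[-3,3]$, and set

$$J(\theta,v)=f(\theta)+\mu\chi(v)\big[(v-2)f(\theta)+v^2/2-v^4/4\big].$$

Choose $\mu\in(0,1/11]$ so small that $|J|\le1-10\eta$ and $|J-f|\le\Omega-\omega$. Apply Lemma 1 with $x$ and $y$ independent of $v$. While $|v_i|\le2$, the parameter $\theta_i$ follows (4) with $q_i=1+\mu(v_i-2)\in[1/2,1]$, and

$$v_{i+1}=v_i+\alpha_i\mu\big(f(\theta_i)+v_i-v_i^3\big).$$

The right side is nondecreasing in $v_i\in[-2,2]$ and moves both endpoints inward, so this interval is invariant. Runs starting in $U\times(-2,2)$ at iteration $i_0$ thus $\omega$-oscillate.

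Suppose that $\nabla J\to0$ along such a run. Then $f(\theta_i)=v_i^3-v_i+o(1)$. Since $\Omega>1/2$, each late sweep begins with $v<-1$ and ends with $v>1$. The steps tend to zero, so the sweep contains indices $i<j$ with $v_i=-1/2+o(1)$ and $v_j=1/2+o(1)$. Then $f(\theta_i)-f(\theta_j)=3/4+o(1)$, which a sweep does not allow. ∎

If the iterates may escape to infinity, an oscillator can be built from a ratchet with one tooth for each window.

**Lemma 3.** *If $\sum_nE_n^2=\infty$, there is a $C^2$ oscillator on $\mathbb R$.*

*Proof.* Take $x=\cos\theta$ and $y=\sin\theta$, so that $b=\eta/2$. Put $h_n=\eta E_n/8$, $a_0=0$ and $a_{n+1}=a_n+h_n$. The $h_n$ are bounded and $\sum h_n^2=\infty$, so $a_n\to\infty$. Let $\psi:\mathbb R\to[0,1]$ be smooth, nonzero and supported in $(0,1)$. Define $\varphi=0$ on $(-\infty,0]$ and

$$\varphi'(\theta)=h_n\psi\big((\theta-a_n)/h_n\big)\qquad(a_n\le\theta<a_{n+1}).$$

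Then $\varphi'$ and $\varphi''$ are bounded, and $\varphi\to\infty$ because $\sum h_n^2=\infty$. Set $f=\Omega\cos\varphi$.

Let $i_0$ be the first index of a late window $n_0$, so that $\alpha_i\le1$ and $\alpha_i\sup|f''|\le1$ from then on. Let $U=(a_{n_0},\infty)$. The map $\theta\mapsto\theta+\alpha_iq_if'(\theta)$ is nondecreasing and fixes each $a_n$, and the bias is nonnegative. An iterate that has reached $a_n$ therefore never falls below it.

Suppose that window $n$ begins with $\theta\ge a_n$ and ends with $\theta<a_{n+1}$. All its iterates then lie in $[a_n,a_{n+1})$, where $|f'|\le h_n$. Its step sizes sum to at most $2$, so its total displacement is at least $\eta E_n/2-2h_n=2h_n$, a contradiction. By induction $\theta_i\to\infty$, in steps that tend to zero. While $\varphi(\theta_i)$ crosses an interval $[(2m-1)\pi,2m\pi]$, we have $f'\ge0$ and the iterate moves only to the right. Hence $f(\theta_i)$ sweeps. ∎

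## 4 Bounded Oscillation of the Discounted Approximation

Throughout this section, $d=k+2$ and the schedule is annealing with $\sum_i\alpha_i\epsilon_i^2=\infty$. We build a bounded $C^k$ oscillator. The constants $c,C>0$, and those implicit in $O(\cdot)$, depend only on $k$ and $\Omega$.

The bias will be a rotation. The objective will have a narrow ridge that makes one turn for each small step along a Whitney arc, like the thread of a screw. When $1-\gamma\approx\epsilon$, a turn takes time about $1/\epsilon$ and changes the return by about $\epsilon$, which accounts for the rate $\epsilon^2$. As $\epsilon$ falls, the iterate must move to a finer thread. A slow straight stretch delays it until the bias is weak enough for the finer thread to hold it.

### 4.1 A Whitney Function

Write $\theta=\sum_l\theta^{(l)}e_l$. In Lemma 1, choose $x$ and $y$ equal to $\theta^{(1)}/10$ and $\theta^{(2)}/10$ on the region $|\theta^{(1)}|,|\theta^{(2)}|\le5$, which will contain all iterates. There,

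$$b(\theta)=\beta\,(\theta^{(1)}e_2-\theta^{(2)}e_1),\qquad\beta=\eta/200.$$

Let $\Pi=\{\theta^{(2)}=0,\ \theta^{(1)}>0\}$, a half-hyperplane of dimension $k+1\ge3$. Let $z(\theta)$ be the point obtained by rotating $\theta$ into $\Pi$ in the $(e_1,e_2)$-plane. The map $z$ is 1-Lipschitz. The field $b$ is orthogonal to $e_3$, and on $\Pi$ it is orthogonal to $\Pi$.

Put

$$p=k+\tfrac12,\qquad N=2^{k+1},\qquad\lambda=N^{-1/p}<\tfrac12 .$$

Let $Q\subset\Pi$ be the cube with center $3e_1$ and half-side $1$. Its *children* are the $N$ cubes of half-side $\lambda$ concentric with its orthants. Repeating this subdivision gives $N^g$ disjoint cubes of *generation* $g$. The *axis* of a cube is the segment that crosses it through its center in the upward direction $e_4$. The ends of the axis are its *ports*.

The axis $\Gamma_0$ of $Q$ misses the children. Choose a smooth embedded arc $\Gamma_1$ between the ports of $Q$ with these properties:

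1. It agrees with $\Gamma_0$ near its ends, and otherwise lies in the interior of $Q$.
2. It meets each child exactly in its axis, traverses that axis upward, and is straight near its ports.
3. Its tangent is never parallel to $e_3$.
4. In some neighborhood of $\Gamma_0$, it lies in $\{\theta^{(3)}=0\}$.

To obtain it, bend away from $\Gamma_0$ near both ends within the $(e_1,e_4)$-plane. Then join the loose ends and the slightly prolonged axes of the children by generic arcs outside the children. In dimension at least three, generic arcs are embedded, miss each other and $\Gamma_0$, and have no tangent parallel to $e_3$.

Obtain $\Gamma_{g+1}$ from $\Gamma_g$ by replacing the axis of each generation-$g$ cube with a scaled copy of $\Gamma_1$. Thus $\Gamma_g$ consists of $N^g$ axes alternating with $N^g+1$ closed arcs, which we call *links* and number from $0$. Each link of $\Gamma_{g+1}$ either has length $O(\lambda^g)$ or extends a link of $\Gamma_g$ by $O(\lambda^g)$. All links therefore have length $O(1)$.

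**Lemma 4.** *There are a constant $\delta\in(0,1/10)$ and a $C^k$ function $W:\Pi\to[0,1]$ such that the following hold for all $g\ge1$.*

*(a) Every chord of $\Gamma_g$ of length at most $4\delta\lambda^g$ subtends an arc at most twice as long.*

*(b) If $h\ge g$, $x\in\Gamma_g$, $y\in\Gamma_h$ and $u,u'\in[0,2\delta\lambda^g]$, then*
$$\|(x+ue_3)-(y+u'e_3)\|\ge c\,(\|x-y\|+|u-u'|).$$

*(c) Within distance $4\delta\lambda^g$ of link $m$ of $\Gamma_g$, we have $W=mN^{-g}$. On the following cube, $mN^{-g}\le W\le(m+1)N^{-g}$. Within distance $4\delta\lambda^g$ of $\Gamma_g$, we have $\|D^sW\|\le C\lambda^{(p-s)g}$ for $1\le s\le k$.*

*Proof.* Let $W_0$ be a smooth nondecreasing function of $\theta^{(4)}$, equal to $0$ below $-1/2$ and to $1$ above $1/2$. For a cube $Q'$, let $\Psi_{Q'}$ be the positive homothety taking $Q'$ to $Q$. Choose a smooth $W_1:\Pi\to[0,1]$ that equals

- $W_0$ outside a compact subset of the interior of $Q$,
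- $m/N$ near link $m$ of $\Gamma_1$, and
- $(m+W_0\circ\Psi_{Q'})/N$ near the child $Q'$ following that link.

These prescriptions meet only near ports, where they agree, so a partition of unity gives $W_1$. Define

$$W_{g+1}=W_g+N^{-g}\sum_{Q'\text{ of generation }g}(W_1-W_0)\circ\Psi_{Q'}.$$

The summands have disjoint supports and $N^{-g}=\lambda^{pg}$, so $\|D^s(W_{g+1}-W_g)\|\le C\lambda^{(p-s)g}$. Since $p>k$, the functions $W_g$ converge in $C^k$ to a function $W$.

There is a constant $c_0>0$ such that every change made to $\Gamma_g$ or $W_g$ at a later stage occurs at depth greater than $c_0\lambda^g$ inside a generation-$g$ cube. We use this fact for all three claims.

By induction, $W_g=mN^{-g}$ within distance $c\lambda^g$ of link $m$. Likewise, $W_g=(m+W_0\circ\Psi_{Q'})N^{-g}$ within that distance of the following cube $Q'$. Later changes stay away from the link, and $W=(m+W\circ\Psi_{Q'})N^{-g}$ on $Q'$. This gives (c) for small $\delta$.

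Next consider a ball of diameter $c_0\lambda^g$. If a replacement inside a cube of generation less than $g$ changes the arc in this ball, then that cube contains the ball. Taking the last such replacement, if any, shows that within the ball $\Gamma_g$ coincides with a copy of $\Gamma_1$ scaled by at least $\lambda^{g-1}$. Short chords of $\Gamma_1$ subtend short, nearly straight arcs. For small $\delta$ this gives (a), and property 3 shows that the chords in (a) make an angle of at least $c$ with the line $\mathbb Re_3$.

If $\|x-y\|>4\delta\lambda^g$, then (b) follows from the triangle inequality. Otherwise it suffices to bound the angle between $x-y$ and $\mathbb Re_3$ from below. We have just done so for $y\in\Gamma_g$. If $y\notin\Gamma_g$, then $y$ is deep inside a generation-$g$ cube, and $x$ lies on the axis of that cube. For small $\delta$, the point $y$ is too near the axis to lie in a child, and property 4 gives $x-y\perp e_3$. ∎

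Let $f_0$ be $\Omega(2W\circ z-1)$ multiplied by a smooth cutoff with values in $[0,1]$. We take the cutoff to equal one where $z(\theta)$ is within $1/2$ of $Q$, and to have compact support away from $\theta^{(1)}=\theta^{(2)}=0$.

### 4.2 The Track

We first select time intervals on which $\epsilon$ is nearly constant, while retaining a divergent part of $\int\epsilon^2$.

**Lemma 5.** *Let $\Lambda_1,\Lambda_2\ge1$. There are integers $g_j$ and times $T_j$, $j\ge1$, with $g_{j+1}\ge g_j+4$ and $T_{j+1}\ge32T_j$, such that $r_j=\lambda^{g_j}$ satisfies*

$$\Lambda_1r_j^p\le\epsilon(\tau)\le8N\Lambda_1r_j^p\ \text{ on }[T_j,32T_j],\qquad T_jr_j^p\ge\Lambda_2,\qquad\sum_jT_jr_j^{2p}=\infty.$$

*Both $g_1$ and $T_1$ can be taken arbitrarily large.*

*Proof.* Let $y_h=32^h\epsilon(32^h)^2$. Monotonicity of $\epsilon$ gives $\sum y_h=\infty$. Call $h\ge1$ *good* if $\epsilon(32^{h-1})\le8\epsilon(32^h)$. Every other $h\ge1$ has $y_h<y_{h-1}/2$, so the sum over good $h$ diverges.

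To each good $h$ assign $T=32^{h-1}$ and the integer $g$ with $\Lambda_1N^{-g}\le\epsilon(32^h)<N\Lambda_1N^{-g}$. These pairs satisfy the first and third displayed conditions, and $g$ is nondecreasing and unbounded. For each $g$, keep only the largest $T$, which retains at least half of its contribution to the sum. Discard the pairs with $TN^{-g}<\Lambda_2$, which contribute at most $\Lambda_2\sum N^{-g}<\infty$. Finally, keep a residue class of $g$ modulo $4$ on which the sum diverges, and discard as many initial pairs as desired. ∎

We will fix $\Lambda_1$ and $\Lambda_2$ in Section 4.3. Put $g_0=g_1-4$, $r_0=\lambda^{g_0}$ and $u_j=\delta r_j$, so that $u_{j+1}<u_j/16$. The *track* is built in four steps.

**Phases.** Let $x_0$ be the lower port of $Q$. Phase $j\ge1$ starts at $x_{j-1}$ and follows $\Gamma_{g_j}$ in the current direction, which is initially upward. It stops after passing $m_j=\lfloor T_jr_j^p/\Lambda_2\rfloor\ge1$ cubes of generation $g_j$, or sooner if it has passed the last cube in that direction. Its final exit port is $x_j$. If it has passed the last cube, the direction is reversed for the next phase.

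**Bridges.** Translate phase $j$ by $u_je_3$. For $j\ge0$, add the straight *bridge* $B_j$ from $x_j+u_je_3$ to $x_j+u_{j+1}e_3$.

**Turns.** At the translated center of each cube visited, insert one full circle in the direction of $b$.

**Corners.** All corners are right angles. Round those of phase $j$, including its two ends, within distance $u_j/10$, using scaled copies of one smooth convex profile. At a bridge, round in the plane parallel to $e_3$ and $e_4$. At a turn, round on the flat cylinder obtained by rotating the translated axis. On this cylinder the two corners of the turn occupy opposite quadrants, so rounding separates them by at least $cr_j$.

Let $P(\ell)$, $\ell\ge0$, parameterize the track by arc length. We have $b(P)\cdot P'\ge0$ everywhere, and $b(P)\cdot P'\ge\beta$ on the circular parts. On $B_j$, mark parameters $\ell_j^1<\dots<\ell_j^5$ by

$$P(\ell_j^s)=x_j+\tfrac{9-s}{10}\,u_je_3 .$$

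**Lemma 6.** *For $\ell\le\ell_j^5$, all $\ell'$, and $1\le s\le k+2$,*

$$\|P^{(s)}(\ell)\|\le Cr_j^{1-s},\qquad\|P(\ell)-P(\ell')\|\ge c\min(|\ell-\ell'|,r_j).$$

*Proof.* Up to $\ell_j^5$, the track is locally a copy of one of finitely many smooth curves, at scale at least $cr_j$, possibly wrapped on a cylinder of radius between $2$ and $4$. This gives the first bound.

For the second bound, we may assume that $\ell<\ell'$ and that $j$ is least with $\ell\le\ell_j^5$. The projection $z\circ P$ is a base point on the current arc plus a nonincreasing multiple of $e_3$. Write $z(P(\ell))=x+ue_3$ and $z(P(\ell'))=y+u'e_3$ accordingly, so that $u\ge0.4u_j$. Lemma 4(b) applies with $g=g_j$ if $u\le2u_j$. Otherwise $P(\ell)\in B_{j-1}$, and it applies with $g=g_{j-1}$. Hence

$$\|x-y\|+|u-u'|\le C\|P(\ell)-P(\ell')\|.$$

If the left side exceeds $u_j/10$, we are done. Otherwise $u'\ge0.3u_j$, so $\ell'$ precedes phase $j+1$. The base point then moves monotonically along $\Gamma_{g_j}$ from $x$ to $y$, through a length of at most $2\|x-y\|$ by Lemma 4(a).

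If the track stays in $\Pi$ between $\ell$ and $\ell'$, this gives $\ell'-\ell\le2\|x-y\|+|u-u'|$. If not, the whole stretch lies on the cylinder of one turn. When that cylinder is unrolled, the curve is monotone in both coordinates, so its arcs and chords are comparable. It is also at distance at least $cr_j$ from its translates by nonzero multiples of the circumference. The bound follows in both cases. ∎

Lemma 6 provides tubular coordinates, for a small constant $\rho\le\delta$. Suppose that

$$\theta=P(\ell)+w,\qquad w\perp P'(\ell),\qquad\|w\|<\rho r_j,\qquad\ell_0^1<\ell<\ell_j^5 .$$

Then $P(\ell)$ is the unique nearest point of the whole track. Indeed, any competitor has its parameter within $O(\rho r_j)$ of $\ell$, where the squared distance to $\theta$ is strictly convex. After rescaling by $r_j$, the implicit function theorem shows that these points form an open set on which $\ell$ and $w$ are smooth functions of $\theta$. For $1\le s\le k$,

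$$\|D^s\ell\|+\|D^sw\|\le Cr_j^{1-s},\qquad\nabla\ell=\frac{P'(\ell)}{1-w\cdot P''(\ell)},\qquad\nabla\tfrac12\|w\|^2=w. \tag{5}$$

### 4.3 The Objective

For $j\ge1$, set $I_j=[\ell_{j-1}^3,\ell_j^4]$ and $\nu_j=u_j/(30T_{j+1})$. Consecutive marks on $B_j$ are $3T_{j+1}\nu_j$ apart, and $\nu_j\le r_{j+1}^p/30$. Using rescaled copies of one smooth monotone step, define two functions of $\ell$:

- $\xi_j$ vanishes outside $I_j$ and equals one on $[\ell_{j-1}^4,\ell_j^3]$, with $\xi_j+\xi_{j+1}=1$ on $[\ell_j^3,\ell_j^4]$.
- $\sigma_j$ equals $r_j^p$ up to $\ell_j^1$, then decreases, and equals $\nu_j$ from $\ell_j^2$ on.

The height of the ridge over $I_j$ is the function $F_j$ given by

$$F_j(\ell_{j-1}^3)=f_0(P(\ell_{j-1}^3)),\qquad F_j'=\xi_j\sigma_j+\sum_m\mu_m\psi_m .$$

Here $m$ ranges over the turns of phase $j$. Each $\psi_m$ is a translate of one fixed smooth bump with integral one, supported on a unit length of the circular part of turn $m$. Choose the $\mu_m$ successively so that $F_j=f_0\circ P$ at the exit of every cube but the last, and also at $\ell_j^4$.

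Between consecutive matching points, the track has length $O(1)$, and $f_0\circ P$ varies by $O(r_j^p)$ by Lemma 4(c). Thus $\mu_m=O(r_j^p)$. There is consequently a constant $C_1\ge1$, independent of $\Lambda_1$ and $\Lambda_2$, such that on $I_j$,

$$|I_j|\le C_1m_j,\qquad|F_j-f_0\circ P|\le C_1r_j^p,\qquad|F_j^{(s)}|\le C_1r_j^{p+1-s}\quad(1\le s\le k). \tag{6}$$

Now fix $\Lambda_1=(C_1+1)/\beta$ and $\Lambda_2=4C_1$. Then $|I_j|\le T_jr_j^p/4$. Moreover, for $q\in[1/2,1]$ and $\epsilon\ge\Lambda_1r_j^p$,

$$qF_j'+\epsilon\,b(P)\cdot P'\ge r_j^p/2\qquad\text{on }[\ell_{j-1}^4,\ell_j^1]. \tag{7}$$

Indeed, $F_j'=r_j^p$ away from the bumps, and $b(P)\cdot P'\ge\beta$ on them.

Let $\chi$ be a smooth cutoff equal to one on $[0,1/2]$ and to zero beyond $3/4$. For $\ell\in I_j$ and $\|w\|<\rho r_j$, set

$$\Phi_j(\theta)=\chi\Big(\frac{\|w\|}{\rho r_j}\Big)\Big[F_j(\ell)-f_0(\theta)-\tfrac12\xi_j(\ell)^2r_j^{p-2}\|w\|^2\Big].$$

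Put $\Phi_j=0$ elsewhere, and let $f=f_0+\sum_{j\ge1}\Phi_j$.

**Lemma 7.** *The function $f$ is $C^k$ and compactly supported. If $g_1$ is large, then $\sup|f|<1-10\eta$.*

*Proof.* By Lemma 4(c), $f_0$ is constant within distance $4u_j$ of $x_j$, and hence on the tube about $B_j$. The bracket defining $\Phi_j$ therefore vanishes to infinite order at both ends of $I_j$, so $\Phi_j$ is $C^k$. Lemma 4(c), (5) and (6) give $\|D^s\Phi_j\|\le Cr_j^{p-s}$ for $0\le s\le k$. These bounds are summable because $p>k$, and $\sup|f|\le\Omega+Cr_1^p$. ∎

### 4.4 The Iterates

**Lemma 8.** *If $g_1$ and $T_1$ are large, then $(f,b)$ is a bounded $C^k$ oscillator.*

*Proof.* By Lemma 5 and monotonicity, $\epsilon_i=O(r_j^p)$ at all times $\tau_i\ge T_j$. Fix a constant $M\ge1$ such that, at these times and throughout the tubes,

$$C_1r_j^p\|\nabla\ell\|+\epsilon_i\|b\|\le Mr_j^p/4 .$$

Take $T_1$ so large that $\alpha_i\le1$ whenever $\tau_{i+1}\ge T_1$. Take $g_1$ so large that $Mr_1<\rho/2$ and the higher-order terms below can be absorbed. Let $i_0$ be the first index with $\tau_i\ge T_1$, and let $U=\{\ell_0^4<\ell<\ell_0^5,\ \|w\|<Mr_1^2\}$.

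Write $(\ell_i,w_i)$ for the coordinates of a solution of (4). We prove by induction on $j$ that some iterate satisfies

$$T_j\le\tau_i\le21T_j,\qquad\ell_{j-1}^4\le\ell_i<\ell_{j-1}^5,\qquad\|w_i\|\le Mr_j^2. \tag{8}$$

This holds for $j=1$ at $i_0$. Assume it for $j$, and abbreviate $r=r_j$ and $\bar r=r_{j+1}$. The iterate goes through three stages.

*Following the thread.* Suppose that $\ell_{j-1}^4\le\ell_i<\ell_j^1$, $\|w_i\|\le Mr^2$ and $T_j\le\tau_i\le32T_j$. In this part of the tube, $f=F_j(\ell)-\frac12r^{p-2}\|w\|^2$. Hence $\theta_{i+1}=\theta'+\alpha_iv$, where

$$\theta'=P(\ell_i)+(1-\alpha_iq_ir^{p-2})w_i,\qquad v=q_iF_j'(\ell_i)\nabla\ell(\theta_i)+\epsilon_ib(\theta_i).$$

Since $\|v\|\le Mr^p/4$,

$$\|w_{i+1}\|\le\|\theta_{i+1}-P(\ell_i)\|\le(1-\alpha_ir^{p-2}/2)Mr^2+\alpha_iMr^p/4\le Mr^2 .$$

On the ball of radius $Mr^2$ about $P(\ell_i)$, equation (5) gives $\nabla\ell=P'(\ell_i)+O(r)$. Also $\ell(\theta')=\ell_i$. The mean value theorem and (7) now give

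$$\ell_{i+1}-\ell_i=\alpha_i\big(q_iF_j'(\ell_i)+\epsilon_ib(P(\ell_i))\cdot P'(\ell_i)+O(r^{p+1})\big)\ge\alpha_ir^p/4 .$$

Because $|I_j|\le T_jr^p/4$, the iterate passes $\ell_j^1$ after at most $T_j+1$ further units of time. This happens before time $23T_j<T_{j+1}$. Each step is $O(r^p)$, and so is less than $u_j/30$.

*Waiting.* On the bridge, $\ell$ is a Cartesian coordinate along $-e_3$, and $b\perp e_3$. Where the radial cutoffs of the relevant $\Phi$'s equal one, the recursion is exactly

$$\ell_{i+1}=\ell_i+\alpha_iq_i\,\partial_\ell f(\theta_i),\qquad w_{i+1}=\big(1-\alpha_iq_i\kappa(\ell_i)\big)w_i+\alpha_i\epsilon_ib(\theta_i), \tag{9}$$

with $\kappa=\xi_j^2r^{p-2}+\xi_{j+1}^2\bar r^{p-2}$.

On $[\ell_j^1,\ell_j^3]$ we have $\kappa=r^{p-2}$, so $\|w_i\|\le Mr^2$ persists. We also have $\partial_\ell f=\sigma_j\ge\nu_j$. This interval has length $6T_{j+1}\nu_j$, so it is crossed in time at most $12T_{j+1}+1$. On the other hand, the first iterate past $\ell_j^2$ still has a distance of at least $2T_{j+1}\nu_j$ to cover, at speed at most $\nu_j$. The iterate therefore reaches $\ell_j^3$ at a time in $[2T_{j+1},14T_{j+1}]$.

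From time $T_{j+1}$ until then, (9) gives

$$\|w_{i+1}\|\le(1-\alpha_i\bar r^{p-2}/2)\|w_i\|+\alpha_iM\bar r^p/4 .$$

Since $T_{j+1}-1\ge\bar r^{-p}$, on arrival we have

$$\|w_i\|\le M\bar r^2/2+\exp(-\bar r^{-2}/2)\le M\bar r^2 .$$

*Changing threads.* On $[\ell_j^3,\ell_j^4]$ we have $q_i\kappa\ge\bar r^{p-2}/4$, so (9) preserves $\|w_i\|\le M\bar r^2$. Since $\xi_j'\le0$ and $\xi_{j+1}'=O(1/r)$,

$$\begin{aligned}\partial_\ell f&=\xi_j\nu_j+\xi_{j+1}\bar r^p-\big(\xi_j\xi_j'r^{p-2}+\xi_{j+1}\xi_{j+1}'\bar r^{p-2}\big)\|w\|^2\\&\ge\xi_j\nu_j+\xi_{j+1}\big(\bar r^p-O(\bar r^{p+1})\big)\ge\nu_j .\end{aligned}$$

Also $\partial_\ell f=O(r^p)$. The iterate thus lands in $[\ell_j^4,\ell_j^5)$ after at most $6T_{j+1}+1$ further units of time. This proves (8) for $j+1$.

The iterates remain near the track, so they are bounded. Moreover, $\ell_i$ increases to infinity in steps $O(r_j^p)$, and $f(\theta_i)=f_0(P(\ell_i))+o(1)$. Each cube of phase $j$ changes $f_0\circ P$ by $2\Omega r_j^p$ in the current direction. Since

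$$\sum_jm_jr_j^p\ge\frac1{2\Lambda_2}\sum_jT_jr_j^{2p}=\infty,$$

the direction reverses infinitely often. During each upward passage, $f_0\circ P$ rises from $-\Omega$ to $\Omega$, and by Lemma 4(c) any decreases along the way are $o(1)$. Hence $f(\theta_i)$ sweeps. ∎

## 5 Bounds on the Loss of Return

We now bound how much return the bias can remove. The first bound holds in every dimension.

**Lemma 9.** *Let $\nabla J$ be $L$-Lipschitz with $L\ge1$, and let $\|b_\gamma\|\le K$. Consider a block of iterations $a\le i<a'$ of a run, with $h=\sum\alpha_i\in[\frac1{32L},\frac1{16L}]$. Put $G=\|\nabla J(\theta_a)\|$ and $e=K\sum\alpha_i\epsilon_i$, both sums being over the block. Then*

$$D:=\max_{a\le i\le a'}\|\theta_i-\theta_a\|\le2(hG+e),\qquad J(\theta_{a'})-J(\theta_a)\ge\tfrac12hG^2-85Le^2 .$$

*Proof.* The first bound follows from $D\le h(G+LD)+e$. The displacement $\theta_{a'}-\theta_a$ differs from $h\nabla J(\theta_a)$ by at most $hLD+e$. Thus

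$$J(\theta_{a'})-J(\theta_a)\ge hG^2-G(hLD+e)-\tfrac L2D^2\ge\tfrac58hG^2-\tfrac98Ge-4Le^2 .$$

Finally, $\frac98Ge\le\frac18hG^2+81Le^2$. ∎

Lemma 9 permits a loss of order one over time $\epsilon^{-2}$. In dimension $k+1$, such a loss is impossible. It would require long, nearly critical curves at many levels of $J$, and slicing those curves with hyperplanes would contradict Theorem 1.

**Lemma 10.** *Let $d=k+1$, $M\ge1$ and $\zeta>0$. There is $\bar\epsilon(M,\zeta)\in(0,1]$ such that the following holds for $0<\epsilon\le\bar\epsilon(M,\zeta)$. Let $J\in C^k(\mathbb R^d)$ and its first $k$ derivatives be bounded by $M$. Let $b$ be bounded by $M$ and $M$-Lipschitz. If $\theta_0,\dots,\theta_n$ have norm at most $M$ and satisfy*

$$\theta_{i+1}=\theta_i+\alpha_i(\nabla J+\epsilon b)(\theta_i),\qquad0<\alpha_i\le1/M,\qquad\sum_{i<n}\alpha_i\le2\epsilon^{-2},$$

*then $J(\theta_n)\ge J(\theta_0)-\zeta$.*

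*Proof.* Put $v=\nabla J+\epsilon b$, which is $2M$-Lipschitz, and $\Delta_i=\alpha_iv(\theta_i)$. Smoothness gives

$$J(\theta_{i+1})-J(\theta_i)\ge\tfrac12\alpha_i\|v(\theta_i)\|^2-\epsilon\,b(\theta_i)\cdot\Delta_i. \tag{10}$$

Split the polygon through the iterates, at vertices, into at most $3/\epsilon$ pieces of duration at most $2/\epsilon$. Consider a *losing* piece, meaning one on which $J$ ends lower than it starts. Let it have length $\mathcal L$, diameter $D$ and energy $K=\sum\alpha_i\|v(\theta_i)\|^2$. The Cauchy–Schwarz inequality and (10) give $\epsilon\mathcal L^2/2\le K\le2\epsilon M\mathcal L$. Hence

$$\mathcal L\le4M,\qquad K\le8M^2\epsilon .$$

Comparing $b(\theta_i)$ with its value at the first vertex gives $\sum b(\theta_i)\cdot\Delta_i\le MD+MD\mathcal L\le5M^2D$. The losing pieces with $D<D_0:=\zeta/(30M^2)$ therefore lose at most $\zeta/2$ in total.

Suppose that $J(\theta_n)<J(\theta_0)-\zeta$. Associate with each losing piece the interval between its final and initial values of $J$. These intervals cover $(J(\theta_n),J(\theta_0))$. Those belonging to pieces with $D\ge D_0$ thus cover a set $Y\subset[-M,M]$ of measure at least $\zeta/2$.

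Fix a losing piece with $D\ge D_0$. Along its $i$th edge, $\|v\|\le3\|v(\theta_i)\|$, so the integral of $\|v\|$ with respect to arc length is at most $24M^2\epsilon$. If $\|v\|=s$ at some point of the piece, then $\|v\|\ge s/2$ within distance $s/(4M)$ of that point. Therefore

$$\frac s2\,\min\Big(\frac s{4M},\frac{D_0}2\Big)\le24M^2\epsilon .$$

It follows that $\|\nabla J\|=o(1)$ on the piece as $\epsilon\to0$, at a rate depending only on $M$ and $\zeta$. Since $\mathcal L\le4M$, the variation of $J$ on the piece is also $o(1)$.

Some coordinate varies by at least $D_0/\sqrt d$ on the piece. The piece thus meets a hyperplane on which that coordinate is an integer multiple of $D_0/\sqrt d$. Let $Z$ be the union of all such hyperplanes, intersected with the closed ball of radius $M$. We have shown that every $y\in Y$ has a point $\theta\in Z$ with $|J(\theta)-y|+\|\nabla J(\theta)\|=o(1)$.

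If the lemma fails, take counterexamples with $\epsilon\to0$, with objectives $J_m$ and sets $Y_m$. By the Arzelà–Ascoli theorem, we may assume that $J_m\to J_\infty$ locally in $C^{k-1}$, where $J_\infty$ has Lipschitz derivatives of order $k-1$. The set of values lying in infinitely many $Y_m$ has measure at least $\zeta/2$. By compactness, each such value is attained by $J_\infty$ at a critical point in $Z$. But $Z$ lies in finitely many hyperplanes of dimension $k$. Applying Theorem 1 to the restriction of $J_\infty$ to each of them gives a contradiction. ∎

## 6 Exact Conditions for Convergence

We can now state our results. The first identifies the schedules for which the conclusions of Nota (2022) hold.

**Theorem 2.** *Fix any schedule.*

*(a) If $\sum_nE_n^2<\infty$, then every run converges, for every MDP and every 2-smooth policy.*

*(b) If $\sum_nE_n^2=\infty$, then for every $\omega<1$ there is a 2-smooth policy on $\mathcal M$ with one parameter whose runs $\omega$-oscillate from a nonempty open set of initial points. With two parameters, these runs can also have $\nabla J(\theta_i)\not\to0$.*

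*For an annealing schedule, case (a) occurs exactly when $\sum_i\alpha_i(1-\gamma_i)^2<\infty$.*

*Proof.* For (a), split all sufficiently late iterations into blocks as in Lemma 9. Each block meets at most two windows, and each window meets a bounded number of blocks. Hence $\sum e^2<\infty$, where the sum is over blocks. Since $J$ is bounded, Lemma 9 shows that $\sum G^2<\infty$ and that $J$ converges along the first iterates of the blocks. It also gives $D\to0$, so both conclusions extend to all iterates.

Part (b) follows from Lemmas 2 and 3. The last statement is (1). ∎

The windows matter when the schedule is not monotone. For example, let $\alpha_i=1/(i+1)$, and choose $\gamma_i\in\{0,1\}$ so that $E_n\sim1/n$. Every run converges, although $\gamma_i\not\to1$ and $\sum_i\alpha_i(1-\gamma_i)^2=\infty$.

Our main result determines when the condition remains necessary for bounded runs.

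**Theorem 3.** *Let $k\ge2$, and fix step sizes $\alpha_i>0$ with $\alpha_i\to0$ and $\sum_i\alpha_i=\infty$.*

*(a) Let $d\ge k+2$ and $\omega<1$. For every annealing schedule with $\sum_i\alpha_i(1-\gamma_i)^2=\infty$, there is a $k$-smooth policy on $\mathcal M$ with $d$ parameters whose runs, from a nonempty open set of initial points, are bounded and $\omega$-oscillate. If $d\ge k+3$, these runs can also be given a limit point that is not stationary.*

*(b) Let $d\le k+1$. There is an annealing schedule with $\sum_i\alpha_i(1-\gamma_i)^2=\infty$ under which every bounded run converges, for every MDP and every $k$-smooth policy with $d$ parameters.*

*Proof.* Adding parameters that the policy ignores does not affect a run. Part (a) therefore follows from Lemmas 2 and 8, since a bounded run with $\nabla J(\theta_i)\not\to0$ has a nonstationary limit point.

For (b), we may likewise assume that $d=k+1$. Choose positive numbers $\epsilon^{(m)}$ decreasing to zero, with

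$$\epsilon^{(m)}\le\min_{M\in\{1,\dots,m\}}\bar\epsilon(M,2^{-m}),\qquad(\epsilon^{(1)})^{-2}\ge\sup_i\alpha_i .$$

In stage $m$, hold $\gamma_i=1-\epsilon^{(m)}$ for a duration between $(\epsilon^{(m)})^{-2}$ and $2(\epsilon^{(m)})^{-2}$. Each stage contributes at least one to $\sum_i\alpha_i\epsilon_i^2$.

Consider any MDP, $k$-smooth policy and bounded run. For some integer $M$, Lemma 10 applies to every stretch of every late stage. Hence, for large $m$, the objective falls by at most $\sum_{m'\ge m}2^{-m'}$ between any two iterations after the start of stage $m$. Since $J$ is bounded, $J(\theta_i)$ converges.

Now split the run into blocks as in Lemma 9. Both $e$ and the change in $J$ over a block tend to zero. Thus $G\to0$ and $D\to0$, which gives $\nabla J(\theta_i)\to0$. ∎

**Corollary 1.** *For $\alpha_i=(i+1)^{-a}$ and $1-\gamma_i=(i+1)^{-b}$, with $0<a\le1$ and $b>0$, convergence is guaranteed if and only if $a+2b>1$. In the theorem of Nota (2022), the condition $\alpha_i\ge c(1-\gamma_i)$ can be replaced by $\alpha_i\ge c(1-\gamma_i)^q$, $q>0$, if and only if $q\le2$. Both statements remain true for bounded runs of $k$-smooth policies with $d\ge k+2$ parameters.*

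*Proof.* The first sum is $\sum_i(i+1)^{-a-2b}$, so Theorems 2 and 3(a) apply. If $q\le2$, then $\sum_i\alpha_i\epsilon_i^2\le c^{-1}\sum_i\alpha_i^2<\infty$. If $q>2$, take $a=q/(q+2)>1/2$ and $b=1/(q+2)$. Then $\sum_i\alpha_i^2<\infty$ and $\alpha_i=(1-\gamma_i)^q$, but $a+2b=1$. ∎

## 7 Conclusions

With square-summable step sizes, $1-\gamma_i$ need only decay like $\sqrt{\alpha_i}$, and no smaller power of the step size suffices in general. Theorem 2 gives the exact condition for each individual schedule. Theorem 3 shows that bounded iterates and $k$ derivatives do not weaken this condition for annealing schedules once the policy has $k+2$ parameters, and that they do weaken it with fewer.

Our counterexamples use one fixed MDP and exact expected updates, but their policies are built for the given schedule and are not standard architectures. They show that a guarantee for slower annealing must use more about the policy class than a fixed order of smoothness. For bounded runs, every annealing schedule works when $d\le k$, and exactly those with $\sum_i\alpha_i(1-\gamma_i)^2<\infty$ work when $d\ge k+2$. When $d=k+1$, we have shown that some further schedules work, but we have not characterized them.
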